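# Layers of Efficient Points in a Normed Space: Limit Shapes in Every Dimension

Claude

*Autonomous unpublished manuscript*

A finite set is peeled by repeatedly discarding those of its points which are not interior to its set of strictly efficient points. For a uniform Poisson sample of intensity $n$ in a convex body of $\mathbb R^d$, $d\ge2$, and for an arbitrary norm, the depth divided by $n^{1/d}$ converges in probability. The limit is identified, and the norms for which it is finite are characterized. For polyhedral norms of this kind, a limit is also obtained for continuous positive densities on strictly star-shaped domains. For the $l^1$-norm and the same densities, the scale is $n^{1/2}$ in every dimension, and the limit is characterized by a nonlocal inequality; a uniform sample of the unit cube has $(2/d+o(1))\sqrt n$ layers. For a generic norm in dimension at least three, a large sample of a smooth domain is, with high probability, not peeled at all.

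## INTRODUCTION

Let $A$ be a finite subset of a normed space of dimension $d\ge2$. A location is strictly efficient for $A$ when no other location is at least as close to every point of $A$. These locations form a set $c(A)$. Discard the points of $A$ which are not interior to $c(A)$, and start again with the others. This procedure, called Pareto peeling, sorts $A$ into layers and gives a depth to every location. We ask what the layers look like when $A$ is a random sample of about $n$ points.

Three related situations have been studied.

(i) For the Euclidean norm, $c(A)$ is the convex hull. The number of layers has order $n^{2/(d+1)}$ (Dalal [9]), and their limit shape was found by Calder and Smart [7].

(ii) For peeling by one fixed orthant, or nondominated sorting, Calder, Esedoḡlu and Hero [6] obtained a Hamilton–Jacobi equation on the scale $n^{1/d}$.

(iii) Bou-Rabee and Morfe [3] obtained a Hamilton–Jacobi limit for Pareto peeling in planes which are not strictly convex. They raised the problem of higher dimensions, where they expect the $l^1$- and $l^\infty$-norms to have different scales.

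The planar theory rests on the description of $c(A)$ by cones $Q_\delta$, due to Durier and Michelot [10]. In the plane these cones are convex and explicitly known. In higher dimensions they may be nonconvex, may contain lines, and may lie in no halfspace. We show that they nevertheless determine the limit shapes. All convergence below is in probability.

For **every norm** and a uniform sample of intensity $n$ in a bounded open convex set $U$, the depth divided by $n^{1/d}$ converges locally uniformly to
$$D(x)=\inf_{H(p)>0}\frac{p\cdot x-\inf_{y\in U}p\cdot y}{H(p)}$$
(Theorem 4.1). Here $H(p)$ is a last passage constant. It is positive exactly when the interior of some $Q_\delta$ meets $\{z:p\cdot z>-1\}$ in a set of finite volume. If this never happens, the limit is $+\infty$.

For **polyhedral norms with $H\not\equiv0$**, the limit exists in $L^1$ for every continuous positive density on a bounded strictly star-shaped domain. For the **$l^1$-norm** the same holds on the scale $n^{1/2}$, whatever the dimension. The speed of a layer then depends on the mass of a whole section of codimension two of the region not yet peeled (Theorem 4.2). This confirms the difference of scales expected in [3], and gives the constant $2/d$ for the cube (Corollary 4.1).

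Finally, peeling terminates on every finite set if and only if some hyperplane is the range of a projection of norm one (Theorem 1.1). For $d\ge3$ this fails for a generic norm.

The main geometric fact is Proposition 1.2. It implies that at most one cone can move a front of given normal on the scale $n^{1/d}$, so that the competition between infinitely many cones reduces locally to a problem about a single one. The passage to the limit borrows the relaxed limits and the doubling of variables of viscosity theory [1, 8], which were applied to sorting problems in [5, 3]. Our penalization has flat faces, a device familiar from crystalline flows [11].

Section 1 contains the definitions and the geometry of the cones. Section 2 constructs $H$. Section 3 gives local estimates for the depth. Section 4 proves the limit theorems.

## 1. DEFINITIONS AND FIRST PROPERTIES

### 1.1. *Notations*

The space $X$ is $\mathbb R^d$, $d\ge2$, with a norm $\|\cdot\|$ and unit sphere $S$. The derivative of the norm at $z$ in the direction $\delta$ is $\gamma'(z,\delta)$; it is sublinear in $\delta$. We also use the Euclidean product $p\cdot z$ and length $|z|$. A ball is a closed Euclidean ball $B(x,r)$ with $r>0$. We write $\{p<0\}$ for $\{z:p\cdot z<0\}$, and similarly for other inequalities. A cone is a set stable under multiplication by positive numbers.

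The set $U$ is nonempty, bounded and open, and $f$ is continuous and positive on $\bar U$. The sample $A_n$ is a Poisson process on $U$ of intensity $nf$. "W.h.p." means with probability tending to $1$ as $n\to\infty$.

### 1.2. *The Cones $G_\delta$*

For $\delta\ne0$ let $Q_\delta=\{z:\|z-\lambda\delta\|>\|z\|\text{ for all }\lambda>0\}$. For finite $A$, a point $x$ belongs to $c(A)$ if and only if $A$ meets $x+Q_\delta$ for every $\delta$ [10, Theorem 2.1 and Remark 2.1]. By [10, Proposition 1.5], the interior of $Q_\delta$ is
$$G_\delta=\{z:\|z+\lambda\delta\|<\|z\|\text{ for some }\lambda>0\}=\{z:\gamma'(z,\delta)<0\}.$$
The set of pairs $(z,\delta)$ with $z\in G_\delta$ is open. If $\delta\in S$, then $G_\delta$ contains every $z$ with $\|z+\delta\|<1/2$.

**LEMMA 1.1.** *Let $K\subset X$ and $\mathcal D\subset S$ be compact, and let $O$ be open. Suppose that $x+G_\delta$ meets $O$ for all $x\in K$, $\delta\in\mathcal D$. Then there are finitely many balls in $O$ such that $x+G_\delta$ contains one of them, for every $\delta\in\mathcal D$ and every $x$ in a neighbourhood of $K$.*

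*Proof.* By openness, one ball serves for all pairs near a given $(x,\delta)$. Cover $K\times\mathcal D$ by finitely many such neighbourhoods. ∎

**PROPOSITION 1.1.** *For finite $A$, we have $x\in\operatorname{int}c(A)$ if and only if $A$ meets $x+G_\delta$ for every $\delta\in S$.*

*Proof.* Since $S$ is compact, this condition defines an open subset of $c(A)$. Conversely, let $x\in\operatorname{int}c(A)$. For small $\varepsilon>0$, the set $A$ meets $x-\varepsilon\delta+Q_\delta$, and $Q_\delta-\varepsilon\delta\subset G_\delta$ by definition. ∎

For $p\ne0$ put
$$\Lambda(p)=\{\delta\in S:G_\delta\subset\{p<0\}\}.$$
If $\delta\in S\setminus\Lambda(p)$, the open cone $G_\delta$ meets $\{p>0\}$.

**PROPOSITION 1.2.** (1) *A vector $\delta\in S$ belongs to $\Lambda(p)$ if and only if $p\cdot\delta>0$ and the projection onto $p^\perp$ along $\delta$ has norm one.*

(2) *If $\Lambda(p)$ has at least two elements, then for each $\delta\in\Lambda(p)$ there is $e\in S\cap p^\perp$ such that $G_e\cap\{p<0\}\subset G_\delta$.*

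*Proof.* (1) Let $\delta\in\Lambda(p)$. As $-\delta\in G_\delta$, we have $p\cdot\delta>0$. For $y\in p^\perp$, neither $y$ nor $-y$ is in $G_\delta$, so $\|y+s\delta\|\ge\|y\|$ for all real $s$. Conversely, this inequality makes the convex function $s\mapsto\|y+s\delta\|$ nondecreasing for $s\ge0$. Hence $G_\delta$ misses $\{p\ge0\}$.

(2) Take another element $\delta'$ of $\Lambda(p)$, and rescale both so that $p\cdot\delta=p\cdot\delta'=1$. Then $e=\delta-\delta'$ is a nonzero vector of $p^\perp$. If $p\cdot z<0$, part (1) gives $\gamma'(z,\delta')\le0$. If moreover $z\in G_e$, then
$$\gamma'(z,\delta)\le\gamma'(z,\delta')+\gamma'(z,e)<0 .$$
It remains to normalize $e$. ∎

### 1.3. *Peeling*

**DEFINITION 1.1.** For finite $A$, put $A^0=A$ and $A^{j+1}=A^j\cap\operatorname{int}c(A^j)$, with $c(\emptyset)=\emptyset$. The *depth* $u_A(x)$ is the number of $j\ge0$ such that $x\in\operatorname{int}c(A^j)$. The *number of layers* $\nu(A)$ is the least $j$ with $A^j=\emptyset$. Both may be infinite.

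By induction, $A^j$ and $u_A$ increase with $A$, and $A^j=\{a\in A:u_A(a)\ge j\}$. Thus $\nu(A)=1+\max_Au_A$ for $A\neq\emptyset$. Proposition 1.1 gives the recursion, used in the plane in [3],
$$u_A(x)=\min_{\delta\in S}\ \max_{a\in A\cap(x+G_\delta)}\bigl(1+u_A(a)\bigr),\qquad\max\emptyset=0.\tag{1}$$

**THEOREM 1.1.** *If some hyperplane of $X$ is the range of a projection of norm one, then $\nu(A)<\infty$ for every finite $A$. If there is no such hyperplane and $U$ is a domain with $C^1$ boundary, then w.h.p. $A_n$ is nonempty and no point of it is ever removed.*

*Proof.* In the first case some $\Lambda(p)$ is nonempty, so a point minimizing $p\cdot a$ is removed at each step.

In the second case every $G_\delta$ meets every open halfspace $\{p>0\}$. Hence $x+G_\delta$ meets $U$ for all $x\in\bar U$ and $\delta\in S$. W.h.p. each of the balls given by Lemma 1.1 contains a point of $A_n$, and then $\bar U\subset\operatorname{int}c(A_n)$. ∎

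*Remark 1.1.* For $d\ge3$, the norms admitting no projection of norm one onto a hyperplane are dense (Bosznay and Garay [2]). By compactness they form an open set.

## 2. THE SPEED OF A FRONT

### 2.1. *Chains*

In this subsection we work in a Euclidean space of dimension $k\ge2$, with a vector $p\ne0$. For a Borel cone $\Gamma$ with nonempty interior, put
$$V(\Gamma)=\operatorname{vol}(\Gamma\cap\{p>-1\}).$$
Call $\Gamma$ *narrow* if it is generated by a compact subset of $\{p<0\}$. Then $V(\Gamma)<\infty$, and $|z|\le C|p\cdot z|$ on $\Gamma$ for some $C$. Every nonempty open cone in $\{p<0\}$ is an increasing union of narrow cones.

Assume $\Gamma\subset\{p<0\}$ and $V=V(\Gamma)<\infty$. A *$\Gamma$-chain of $m$ steps* in a set $\Pi$ is a sequence $a_0,\dots,a_m$ with $a_j\in\Pi$ and $a_j-a_{j-1}\in\Gamma$ for $j\ge1$. Its *drop* is $p\cdot(a_0-a_m)$.

Let $T_m$ be the least drop of such a chain, starting at $0$, in a Poisson process of intensity one. The minimum is attained, since the expected number of chains with drop at most $t$ is at most $(Vt^k)^m$. Put
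$$\mu(\Gamma,p)=\inf_m\mathbb ET_m/m .$$

We repeatedly use the strong Markov property, the process being revealed in the order of decreasing values of $p\cdot a$. The point of a set with the largest such value is called its *highest* point. The next argument is a form of Hammersley's subadditivity [12].

**LEMMA 2.1.** (1) *We have $(e\,k!\,V)^{-1/k}\le\mu(\Gamma,p)\le V^{-1/k}$, and $T_m/m\to\mu(\Gamma,p)$ in $L^1$.*

(2) *If narrow cones $\Gamma_j$ increase to $\Gamma$, then $\mu(\Gamma_j,p)\to\mu(\Gamma,p)$.*

*Proof.* (1) The upper bound follows from $\mathbb P(T_1>t)=e^{-Vt^k}$. Summing over all chains gives, for $\theta>0$,
$$\mathbb Ee^{-\theta T_m}\le\Bigl(\int_\Gamma e^{\theta p\cdot z}dz\Bigr)^m=(k!\,V\theta^{-k})^m .$$
Take $\theta^k=e\,k!\,V$. Jensen's inequality yields $\mathbb ET_m\ge m/\theta$.

For fixed $b$, the variable $T_b$ is a stopping time. By concatenating optimal chains of $b$ steps, we bound $T_m$ by a sum of $\lceil m/b\rceil$ independent copies of $T_b$. Since $b$ is arbitrary, the law of large numbers gives $\mathbb E(T_m/m-\mu)_+\to0$. As $\mathbb E(T_m/m-\mu)\ge0$, the negative part also tends to $0$ in mean.

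(2) For each $m$, the least drops for $\Gamma_j$ decrease to $T_m$, and so do their expectations to $\mathbb ET_m$. Exchange the infima over $j$ and $m$. ∎

**LEMMA 2.2.** *Let $\rho,\tau,\eta>0$, let $K$ be bounded, and put $m=\lceil\tau n^{1/k}\rceil$ and $\beta_0=\mu(\Gamma,p)\rho^{-1/k}$. In a Poisson process of intensity $n\rho$, w.h.p.:*

(1) *every $\Gamma$-chain of $m$ steps contained in $K$ has drop at least $\beta_0\tau-\eta$;*

(2) *every point of $K$ starts a $\Gamma$-chain of $m$ steps with drop at most $\beta_0\tau+\eta$.*

*Proof.* By Lemma 2.1 and scaling, the least drop from a fixed point tends to $\beta_0\tau$ in probability. Choose a ball $B(\zeta,2s)\subset\Gamma\cap\{p>-\eta/2\}$, and cover $K$ by finitely many balls $B(b,s)$.

For (1), if $a_1\in B(b,s)$, replace $a_0$ by $b-\zeta$. This gives a chain from one of finitely many fixed points, and increases the drop by at most $\eta/2$.

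For (2), from any point of $B(b,s)$ step to the highest Poisson point of $B(b+\zeta,s)$, which exists w.h.p. Continue with an optimal chain and apply the strong Markov property. ∎

### 2.2. *Fast and Slow Directions*

We treat two settings together. Each comes with an integer $k$ and a finite family $\mathcal L$ of subspaces of codimension $k$. Certain vectors $p\ne0$ are called *fast*, and receive a cone $G=G(p)$ and a subspace $L=L(p)\in\mathcal L$. The other nonzero vectors are *slow*.

**Setting I.** The norm is arbitrary, $k=d$ and $\mathcal L=\{\{0\}\}$. The vector $p$ is fast if $V(G_\delta)<\infty$ for some $\delta\in S$. This forces $\delta\in\Lambda(p)$.

For $e\in S\cap p^\perp$, the cone $G_e$ is a neighbourhood of $-e\in p^\perp$, so $V(G_e\cap\{p<0\})=\infty$. Proposition 1.2(2) therefore gives $\Lambda(p)=\{\delta\}$ for fast $p$. We put $G(p)=G_\delta$.

**Setting II.** The norm is the $l^1$-norm, $k=2$, and $\mathcal L$ consists of the subspaces $\{z_i=z_j=0\}$, $i\neq j$. The vector $p$ is fast if it has exactly two nonzero coordinates $p_i,p_j$. We put
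$$G(p)=\{p_iz_i<0,\ p_jz_j<0\},\qquad L(p)=\{z_i=z_j=0\}.$$
Such a cone is called a *quarter-space*.

**LEMMA 2.3.** *For the $l^1$-norm there are finitely many cones $G_\delta$, and the quarter-spaces are among them. Every $G_\delta$ lying in a halfspace contains a quarter-space.*

*Proof.* We have
$$\gamma'(z,\delta)=\sum_{z_i\ne0}\delta_i\operatorname{sgn}z_i+\sum_{z_i=0}|\delta_i|.$$
So $G_\delta$ is a union of sign classes, and the vectors $\delta=\pm e_i\pm e_j$ give the quarter-spaces.

By symmetry, assume $\delta_1\ge\dots\ge\delta_d\ge0$. If $\delta_1+\delta_2>\sum_{i\ge3}\delta_i$, then $G_\delta$ contains $\{z_1<0,z_2<0\}$. Otherwise $\delta_2>0$, and $\delta_i<\sum_{j\ne i}\delta_j$ for all $i$. Then $G_\delta$ contains every open orthant with at most one positive sign. Its closure contains all the vectors $\pm e_i$, so it lies in no halfspace. ∎

In both settings, for fast $p$, the cone $G$ is one of the $G_\delta$, it satisfies $G+L=G$, and
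$$G\subset G_\delta\quad\text{for every }\delta\in\Lambda(p).\tag{2}$$

**DEFINITION 2.1.** Put $H(p)=\mu(G\cap L^\perp,p)$, computed in $L^\perp$, if $p$ is fast, and $H(p)=0$ otherwise. A fast $p$ is *sharp* if $\bar G\cap p^\perp=L$.

The function $H$ is positively homogeneous of degree one, and positive at fast vectors. Let $P$ denote the orthogonal projection onto $L^\perp$. If $p$ is sharp, there is $c>0$ such that
$$p\cdot z\le-c|Pz|\qquad(z\in\bar G).\tag{3}$$

*Examples.* (1) In Setting II every fast $p$ is sharp, and $H(p)=|p_ip_j|^{1/2}$. Indeed, the longest increasing chain of a unit Poisson process in a rectangle of area $a\to\infty$ has length $(2+o(1))\sqrt a$ in probability [14, 15]. Among rectangles with a corner at $0$ in the triangle $G\cap L^\perp\cap\{p>-t\}$, the largest area is $t^2/(4|p_ip_j|)$. A bounded number of rectangles of nearly this area cover the triangle.

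(2) For a polyhedral norm in Setting I, $\bar G_\delta$ is the union of the cones over the facets whose outer normal $q$ satisfies $q\cdot\delta<0$ [10, Theorem 3.2]. An unbounded convex set with nonempty interior has infinite volume, so every fast $p$ is sharp. The same argument applies to every planar norm, since $G_\delta$ is then convex [10, Section 4.3].

(3) For the $l^\infty$-norm, $p$ is fast exactly when $|p_i|>\sum_{j\ne i}|p_j|$ for some $i$.

(4) The cone $G(p)$ need not be convex. For the norm $\max(\|y\|_\infty,|t|+\|y\|_1/4)$ on $\mathbb R^2\times\mathbb R$, we have $G(e_3)=\{t<\|y\|_1/4-\|y\|_\infty\}$.

A *system at $p$* is a finite, possibly empty, list of pairs $(\Gamma_i,L_i)$ with the following properties: $L_i\in\mathcal L$; $L_i\subset p^\perp$; $\Gamma_i$ is a narrow cone of $L_i^\perp$; and every $G_\delta$ with $\delta\in\Lambda(p)$ contains some $\Gamma_i+L_i$. By (2), if $p$ is fast, any narrow subcone of $G\cap L^\perp$ gives a system with one pair.

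**LEMMA 2.4.** *Let $p$ be slow. There is $N\ge1$ such that, for every $V_0$, there is a system at $p$ with at most $N$ pairs and with $V(\Gamma_i)\ge V_0$ for all $i$.*

*Proof.* It suffices to find a finite list as above, with open cones in $\{p<0\}$ satisfying $V=\infty$ in place of narrow ones. We then exhaust them by narrow cones.

In Setting II, take the quadrants of the quarter-spaces contained in $\{p<0\}$. If there are any, $p$ has only one nonzero coordinate, so they have $V=\infty$.

In Setting I, if $\Lambda(p)$ has at most one element, take the corresponding cone, if any. Otherwise choose a finite $1/4$-net $(e^i)$ of $S\cap p^\perp$. By Proposition 1.2(2), we may take the intersections with $\{p<0\}$ of the cones generated by the sets $\{\|z+e^i\|<1/4\}$. ∎

## 3. LOCAL ESTIMATES FOR THE DEPTH

In either setting, put $h_n=n^{-1/k}u_{A_n}$ on $U$, and $h_n=0$ elsewhere. Define two deterministic functions with values in $[0,\infty]$:
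$$h^+(x)=\inf\{t:\ \text{for some neighbourhood }O\text{ of }x,\ h_n\le t\text{ on }O\text{ w.h.p.}\},$$
$$h^-(x)=\sup\{t:\ \text{for some neighbourhood }O\text{ of }x,\ h_n\ge t\text{ on }O\text{ w.h.p.}\}.$$
Then $h^-\le h^+$. The function $h^+$ is upper semicontinuous and vanishes outside $\bar U$. The function $h^-$ is lower semicontinuous and vanishes outside $U$.

If $\varphi$ is continuous and $h^+<\varphi$ on a compact set, a finite covering shows that w.h.p. $h_n<\varphi$ on that set. The symmetric statement holds for $h^-$. We use both without further mention.

### 3.1. *The Upper Limit*

**DEFINITION 3.1.** Let $w:X\to[0,\infty)$ be bounded, upper semicontinuous, and zero outside $\bar U$. A fast $p$ *tests* $w$ at $x$ if $w(x)>0$ and

(a) $w(y)<w(x)$ for all $y\in(x+\bar G)\setminus(x+L)$;

(b) for every $\varepsilon>0$ there is $\sigma>0$ such that
$$w(y)\le w(x)+p\cdot(y-x)+\varepsilon|P(y-x)|\qquad\text{whenever }|P(y-x)|\le\sigma .$$

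We call $w$ a *subsolution* if every such test satisfies
$$H(p)^k\le\int_Ff,\qquad F=\{y\in x+L:w(y)=w(x)\}.\tag{4}$$

By (b), $w\le w(x)$ on $x+L$, so $F$ is compact. The integral is taken for the Lebesgue measure of $x+L$, and means $f(x)$ when $L=\{0\}$.

In Setting I, (4) is the viscosity inequality $H(\nabla w)^d\le f$, required only where (a) holds. Condition (a) is present because remote points in $x+G$ prevent the cone $G$ from removing $x$.

**PROPOSITION 3.1.** *If fast vectors exist and all of them are sharp, then $h^+$ is a subsolution.*

*Proof.* Let $p$ be fast. By (1), if $u_{A_n}(a_0)\ge m$, there are $a_1,\dots,a_m\in A_n$ such that
$$a_j-a_{j-1}\in G,\qquad u_{A_n}(a_j)\ge u_{A_n}(a_0)-j.\tag{5}$$
Their projections by $P$ form a chain, whose drop is bounded if $a_0\in U$. The process $PA_n$ has intensity $O(n)$. So Lemma 2.2(1) shows that $h^+$ is bounded.

Now let $p$ test $h^+$ at $x$, put $t=h^+(x)$, and suppose that (4) fails. Choose $\rho$ and $\beta$ with
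$$\int_Ff<\rho,\qquad1<\beta<H(p)\rho^{-1/k}.$$
With $c$ as in (3), choose $0<\varepsilon\le c/2$ such that $1+3\varepsilon/c<\beta$.

Take a relatively open neighbourhood $F_1$ of $F$ in $x+L$ and $\sigma>0$, and put $O=F_1+\{\xi\in L^\perp:|\xi|<\sigma\}$. If both are small enough, (b) holds with $\varepsilon$ and $\sigma$, and $P(A_n\cap O)$ has intensity at most $n\rho$.

We have $h^+<t$ on $(x+\bar G)\setminus O$. By upper semicontinuity there is $c_0\in(0,t)$ such that $h^+<t-c_0$ on the compact set
$$K=\bigl(\bar U\cap(x+\bar G+B(0,c_0))\bigr)\setminus O.$$
Fix a small $\tau>0$. W.h.p., $h_n<t-c_0$ on $K$, and
$$h_n(y)\le t+p\cdot\xi+\varepsilon|\xi|+\tau^2\qquad\bigl(y\in O\cap U,\ \xi=P(y-x)\bigr).\tag{6}$$

Suppose that $h_n(a_0)\ge t-\tau^2$ for some $a_0\in B(x,\tau^2)$. Take the points (5) with $m=\lceil\tau n^{1/k}\rceil$, and put $\xi_j=P(a_j-x)$. For large $n$,
$$h_n(a_j)\ge t-\tau-2\tau^2>t-c_0 .$$
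We show by induction that $|\xi_j|\le3\tau/c$, and that $a_j\in O$ for $j\ge1$.

If $|\xi_{j-1}|\le3\tau/c\le c_0$, then $a_j\in x+G+B(0,c_0)$. Since $a_j\notin K$, we get $a_j\in O$. Now (6) gives
$$-p\cdot\xi_j\le\tau+3\tau^2+\varepsilon|\xi_j|.$$
Summing (3) over the steps gives $-p\cdot\xi_j\ge c|\xi_j|-O(\tau^2)$. Hence $|\xi_j|\le3\tau/c$ if $\tau$ is small, which completes the induction.

The chain $(\xi_j)$ thus has drop at most $(1+3\varepsilon/c)\tau+O(\tau^2)<\beta\tau$. By Lemma 2.2(1), w.h.p. there is no such chain. So w.h.p. $h_n<t-\tau^2$ on $B(x,\tau^2)$, contrary to $h^+(x)=t$. ∎

### 3.2. *The Lower Limit*

Sharpness is not assumed in this subsection. We first show that a ball cannot be peeled in $o(n^{1/k})$ steps. The counting is of the kind used for the width of random orders [4].

**PROPOSITION 3.2.** *For each $r>0$ there is $\omega(r)>0$ such that, if $t\in\mathbb R$, $B(x,r)\subset U$ and $h^-\ge t$ on $B(x,r)$, then $h^-(x)\ge t+\omega(r)$.*

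*Proof.* By thinning, $A_n$ contains a Poisson process $\Pi$ of intensity $n\min f$ on $B=B(x,r)$.

There are cones $C_1,\dots,C_N$, each the sum of some $L\in\mathcal L$ and an open simplicial cone of $L^\perp$, such that every $G_\delta$ contains one of them, apart from finitely many exceptional cones lying in no halfspace. In Setting I this follows from Lemma 1.1, with no exceptions. In Setting II it is Lemma 2.3.

An exceptional cone with vertex in $B$ meets the interior of $B$. By Lemma 1.1 there is therefore $\kappa>0$ such that, w.h.p., $y+G_\delta$ contains more than $\kappa n$ points of $\Pi$ in both of the following cases:

- $y\in B(x,r/2)$ and $\delta$ is arbitrary;
- $y\in B$ and $G_\delta$ is exceptional.

Peel $\Pi$. As long as at most $\kappa n$ points have been removed, a point $a$ can be removed only if some $a+C_i$ contains no remaining point. Say then that $a$ has type $i$. Two points of type $i$ removed at the same step cannot differ by a vector of $C_i$.

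For each $i$, tile the corresponding $L^\perp$ by half-open parallelepipeds whose edges have length $n^{-1/k}$ and are parallel to the generators of the simplicial cone. The projection of $B$ meets $O(n)$ cells, lying on $O(n^{1-1/k})$ diagonals of direction $(1,\dots,1)$.

The numbers of points of $\Pi$ above the cells are independent Poisson variables with bounded means. By Chebyshev's inequality, for $J$ large, w.h.p. the cells with more than $J$ points carry at most $\kappa n/(2N)$ points in all. Points above distinct cells of one diagonal differ by a vector of $\pm C_i$. So each step removes at most $O(Jn^{1-1/k})$ points of type $i$ from the other cells.

By induction, at most $\kappa n$ points are removed in the first $j=\lfloor\omega n^{1/k}\rfloor$ steps, for some $\omega>0$ independent of $x$. Thus $B(x,r/2)\subset\operatorname{int}c(\Pi^j)$.

For $\eta>0$ let $j_0=\max(0,\lfloor(t-\eta)n^{1/k}\rfloor)$. W.h.p. $\Pi\subset A_n^{j_0}$, and then $u_{A_n}\ge j_0+j$ on $B(x,r/2)$. Let $\eta\to0$. ∎

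**PROPOSITION 3.3.** *Let $E\subset U$ be compact, $x\in E$, $t=h^-(x)<\infty$ and $p\ne0$. Suppose that, for some $C$ and all sufficiently small $\xi\in X$,*
$$h^-(y+\xi)\ge t+p\cdot\xi-C|\xi|^2\qquad\text{for all }y\in E.\tag{7}$$

(1) *If $E=x+\sum_{L\in\mathcal L}B_L$, where each $B_L$ is a ball of $L$ containing $0$, then $p$ is fast.*

(2) *If $p$ is fast and $E\subset x+L(p)$, then $H(p)^k\ge\int_Ef$.*

(3) *If $p$ is fast, then $h^-\le t$ on $x+\overline{G(p)}$.*

*Proof.* We begin with an estimate common to (1) and (2). Fix a system $(\Gamma_i,L_i)$ at $p$. Consider those $\delta\in S$ for which $G_\delta$ contains no $\Gamma_i+L_i$. They form a compact set in Setting I, and give finitely many cones in Setting II. Each of these cones meets $\{p>0\}$.

By Lemma 1.1, each of them contains one of finitely many balls $B(\zeta,2\sigma)\subset\{p>0\}$. Shrink these balls by a homothety centered at $0$. Then (7) gives $c_0>0$ such that $h^->t+c_0$ on every $E+B(\zeta,2\sigma)$. We may decrease $\sigma$ so that (7) holds for $|\xi|\le\sigma$ and $E+B(0,\sigma)\subset U$.

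W.h.p. every ball $B(y+\zeta,\sigma)$, $y\in E$, contains a sample point at which $h_n>t+c_0$. If $|a-y|\le\sigma$, this ball lies in $a+B(\zeta,2\sigma)$. So the recursion (1) gives, w.h.p.,
$$h_n(a)\ge\min\Bigl\{t+c_0,\ n^{-1/k}+\min_ih_n(a^i)\Bigr\}\tag{8}$$
for every $a\in E+B(0,\sigma)$ and every choice of points $a^i\in A_n\cap(a+\Gamma_i+L_i)$.

Let $\tau>0$ be small, chosen after all the other constants, and let $m=\lceil\tau n^{1/k}\rceil$. By (7) and compactness, w.h.p.
$$h_n(y+\xi)\ge t+p\cdot\xi-C|\xi|^2-\tau^2\qquad(y\in E,\ |\xi|\le\sigma).\tag{9}$$

(1) Suppose that $p$ is slow. Use a system from Lemma 2.4, with $V_0$ to be chosen. If it is empty, (8) already contradicts $h^-(x)=t$. Otherwise let $\Pi$ be a Poisson process on $X$ of intensity $n\min f$, coupled so that $\Pi\cap U\subset A_n$.

Consider a point with a given representation $a=x+\sum b_L+\xi$, where $b_L\in B_L$. Define its $i$-th successor as the highest point of $\Pi$ in
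$$a-b_{L_i}+B_{L_i}+\Gamma_i\ \subset\ a+\Gamma_i+L_i .$$
The successor inherits a representation: $b_{L_i}$ is changed, and a vector of $\Gamma_i$ is added to $\xi$.

Fix a starting point and a sequence of $m$ indices. By the strong Markov property, the drop of the $j$-th step is at most
$$\theta n^{-1/k}Y_j^{1/k}\le\theta n^{-1/k}(1+Y_j),$$
where the $Y_j$ are independent standard exponential variables and
$$\theta=\bigl(V_0\,\min f\,\min_L\operatorname{vol}B_L\bigr)^{-1/k}.$$
Here $\operatorname{vol}B_L=1$ if $L=\{0\}$.

With $b=2\log(2eN)$ we have $\mathbb P(\sum Y_j>bm)\le2^me^{-bm/2}=(eN)^{-m}$. Choose $V_0$ so that $\theta(1+b)\le1/3$. For large $n$, outside an event of probability $e^{-m}$, all of the at most $N^m$ sequences then have total drop at most $\tau/2$.

By the Mecke formula, w.h.p. this holds simultaneously for all starting points $a\in\Pi\cap B(x,\tau^2)$, represented with $b_L=0$. The cones being narrow, $|\xi|=O(\tau)$ along all these sequences. So their points lie in $E+B(0,\sigma)$, and belong to $A_n$. Iterating (8) and using (9) at the last points, we get
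$$h_n(a)\ge\min\{t+c_0,\ t+\tau/2-O(\tau^2)\}\ge t+\tau/4 .$$
By Lemma 1.1, w.h.p. every $y+G_\delta$, with $y$ in a fixed neighbourhood of $x$, contains such a starting point. Hence $h^-(x)\ge t+\tau/4$, a contradiction.

(2) Suppose that $H(p)^k<\rho<\int_Ef$. By Lemma 2.1(2), there are a narrow cone $\Gamma\subset G\cap L^\perp$ and $\beta<1$ with $\mu(\Gamma,p)\rho^{-1/k}<\beta$. Use the system $(\Gamma,L)$.

Consider the sample points $y+\xi$ with $y\in E$, $\xi\in L^\perp$, $|\xi|\le\sigma$. For small $\sigma$, their components $\xi$ form a Poisson process of intensity at least $n\rho$ on this ball of $L^\perp$. It contains the trace on the ball of a homogeneous process of intensity $n\rho$.

By Lemma 2.2(2), w.h.p. for each $a\in B(x,\tau^2)$, the point $P(a-x)$ starts a $\Gamma$-chain of $m$ steps with drop at most $\beta\tau$. The chain stays within $O(\tau)$ of $0$. It therefore lifts to sample points of $E+B(0,\sigma)$, with steps in $\Gamma+L$. By (8) and (9),
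$$h_n(a)\ge\min\{t+c_0,\ t+(1-\beta)\tau-O(\tau^2)\}.$$
This again contradicts $h^-(x)=t$.

(3) Suppose that every $x+G_\delta$ meets the open set $\{h^->t\}\subset U$. Lemma 1.1 gives finitely many balls, on which $h^->t+c_1$ for some $c_1>0$. W.h.p. each contains a sample point, and the recursion gives $h^-(x)\ge t+c_1$, which is false.

So $h^-\le t$ on some $x+G_\delta$. By (7), $G_\delta$ misses $\{p>0\}$, and so $\delta\in\Lambda(p)$. Conclude by the inclusion (2) and lower semicontinuity. ∎

## 4. LIMIT SHAPES

### 4.1. *A Comparison Lemma*

**LEMMA 4.1.** *Let $w\ge0$ be bounded, upper semicontinuous, and zero outside a compact set $K\subset U$. Suppose that $w>h^-$ at some point. Then for each $r_0>0$ there are $x\in K$, $z\in B(0,r_0)$ and a fast $p$ such that $w(x)>0$, condition* (b) *holds at $x$, and*
$$H(p)^k\ge\int_Ff(y-z)\,dy,\qquad F=\{y\in x+L:w(y)=w(x)\}.$$
*If $p$ is sharp, condition* (a) *also holds.*

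*Proof.* Take $r>0$ such that $R=(\operatorname{card}\mathcal L+3)r$ satisfies $R\le r_0$ and $K+B(0,R)\subset U$. Put
$$Z=\sum_{L\in\mathcal L}\bigl(L\cap B(0,r)\bigr),\qquad\psi(s)=(\max w)\Bigl(\frac s{2r}\Bigr)^j,\qquad\Phi(z)=\psi(\operatorname{dist}(z,Z)).$$
The distance is Euclidean, and $j\ge2$ is so large that $\psi(r)<\omega(r)$.

The upper semicontinuous function
$$(x,z)\mapsto w(x)-h^-(x-z)-\Phi(z)$$
attains a positive maximum. At a maximizer, $w(x)>0$ and $\operatorname{dist}(z,Z)<2r$, so $|z|\le R-r$. Put $x'=x-z$ and $t=h^-(x')<\infty$. Maximality means that
$$h^-(y-\tilde z)-t\ \ge\ w(y)-w(x)+\Phi(z)-\Phi(\tilde z)\qquad\text{for all }y,\tilde z.\tag{10}$$

If $z\in Z$, then (10) with $y=x$ gives $h^-\ge t-\psi(r)$ on $B(x',r)$. This contradicts Proposition 3.2. So $z=z_0+v$, where $z_0$ is the nearest point of $Z$ and $v\ne0$. Put $p=\psi'(|v|)v/|v|\neq0$.

The vector $p$ depends only on $z$. Keep $z$ fixed, and choose $x$ with $p\cdot x$ least in the compact set of corresponding maximizers.

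For $z_1\in Z$ and small $\xi$,
$$\Phi(z_1+v-\xi)\le\psi(|v-\xi|)\le\Phi(z)-p\cdot\xi+C|\xi|^2.\tag{11}$$
By (10) and (11), inequality (7) holds at all points $y-z_1-v$ with $w(y)=w(x)$ and $z_1\in Z$.

Taking $y=x$ gives the set $x'+z_0-Z$, which has the form required in Proposition 3.3(1). Hence $p$ is fast. By Proposition 3.3(3),
$$h^-\le t\quad\text{on }x'+\bar G\supset x'+L.\tag{12}$$

For arbitrary $y$, put $\xi=P(y-x)$ and $\tilde z=z+\xi$. Then $y-\tilde z\in x'+L$. For small $\xi$, (10)–(12) give
$$w(y)\le w(x)+p\cdot\xi+C|\xi|^2 .$$
This proves (b). Proposition 3.3(2), with $E=F-z$, gives the integral inequality.

Finally, let $p$ be sharp and $y\in(x+\bar G)\setminus(x+L)$. Then $p\cdot y<p\cdot x$, so $(y,z)$ is not a maximizer. By (12), $w(y)-w(x)<h^-(y-z)-t\le0$. ∎

### 4.2. *Arbitrary Norms*

**THEOREM 4.1.** *Let the norm be arbitrary, let $U$ be convex, and let $f=1$. With $H$ as in Setting I, put*
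$$D(x)=\inf_{p\ \mathrm{fast}}\frac{p\cdot x-\inf_{y\in U}p\cdot y}{H(p)}\qquad(x\in\bar U).$$
*Then, in probability, $n^{-1/d}u_{A_n}\to D$ uniformly on compact subsets of $U$, and $n^{-1/d}\nu(A_n)\to\sup_UD$.*

*The limit is finite if some set $G_\delta\cap\{p>-1\}$ has finite volume. Otherwise it is identically $+\infty$.*

*Proof.* Let $x\in\bar U$, let $p$ be fast, and let $\tau H(p)>p\cdot x-\inf_{y\in U}p\cdot y$. If $h_n\ge\tau$ at a point close to $x$, then (5) gives a chain of $\lceil\tau n^{1/d}\rceil$ steps in $U$ with drop less than $\tau H(p)-\eta$, for a fixed $\eta>0$. By Lemma 2.2(1), w.h.p. this does not happen. Hence $h^+\le D$ on $\bar U$.

For the lower bound, assume $0\in U$ and fix $T>0$. Let $w=\min(D,T)$ on $\bar U$, and $w=0$ elsewhere. This function is upper semicontinuous, and concave on $\bar U$.

Suppose that a fast $q$ satisfies (b) for $w$ at a point $x$ with $w(x)>0$. By concavity, $0\le w(y)\le w(x)+q\cdot(y-x)$ for all $y\in\bar U$. With $s=q\cdot x-\inf_{y\in U}q\cdot y$, we get
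$$s\le w(x)\le s/H(q).$$
Thus $s>0$ and $H(q)\le1$.

Let $0<\alpha<\lambda<1$. If $\alpha w(\cdot/\lambda)$ exceeded $h^-$ somewhere, Lemma 4.1 would give a fast $p$ with $H(p)\ge1$. The preceding paragraph would apply to $q=\lambda p/\alpha$, giving $H(p)\le\alpha/\lambda<1$. Hence $\alpha w(\cdot/\lambda)\le h^-$.

Since $w$ is continuous on $U$, we may let $\alpha,\lambda\to1$ and then $T\to\infty$. We obtain $h^-=h^+=D$ on $U$. The function $D$ is either continuous on $U$ or identically infinite, so the convergence is uniform on compact sets.

By concavity, $\sup_{\bar U}D=\sup_UD$. As every nonempty open subset of $U$ contains a sample point w.h.p., the statement about $\nu(A_n)$ follows. ∎

### 4.3. *General Densities and the $l^1$-Norm*

We call $U$ *strictly star-shaped* if, after a translation, $\lambda\bar U\subset U$ for $0\le\lambda<1$. Bounded open convex sets have this property.

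**THEOREM 4.2.** *Let $U$ be strictly star-shaped, and let $f$ be continuous and positive on $\bar U$. Assume one of the following.*

(I) *We are in Setting I, so $k=d$; fast vectors exist, and all are sharp. Sharpness is automatic for polyhedral norms and for $d=2$.*

(II) *We are in Setting II, so the norm is the $l^1$-norm and $k=2$.*

*Then there is a largest subsolution $u$. In probability, $n^{-1/k}u_{A_n}\to u$ in $L^1(U)$ and at almost every point of $U$, and*
$$n^{-1/k}\nu(A_n)\to\max u\in(0,\infty).$$

*Proof.* Let $w$ be a subsolution and $0<\alpha<1$. For $\lambda<1$ close to $1$, and then $r_0$ small, we have
$$\alpha^k\lambda^{-d}f(y/\lambda)\le\alpha f(y-z)\qquad(y\in\lambda\bar U,\ |z|\le r_0),$$
because $k\ge2$ and $f$ is uniformly continuous and positive. We claim that
$$\alpha w(\cdot/\lambda)\le h^-.\tag{13}$$

If not, apply Lemma 4.1 to $\alpha w(\cdot/\lambda)$, obtaining $x,z,p,F$. Then $\lambda p/\alpha$ tests $w$ at $x/\lambda$. By (4) and a change of variables in dimension $d-k$,
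$$H(p)^k\le\alpha^k\lambda^{-d}\int_Ff(y/\lambda)\,dy\le\alpha\int_Ff(y-z)\,dy\le\alpha H(p)^k.$$
This is impossible, since $H(p)>0$. So (13) holds.

In particular $\alpha w(x)\le h^+(\lambda x)$. Letting $\lambda\to1$ and then $\alpha\to1$, we get $w\le h^+$ by upper semicontinuity. By Proposition 3.1, $u=h^+$ is therefore the largest subsolution.

Now apply (13) to $w=h^+$. It gives
$$\int h^-\ge\alpha\lambda^d\int h^+,\qquad\sup h^-\ge\alpha\max h^+ .$$
Hence $h^-=h^+$ almost everywhere, and $\sup h^-=\max h^+$. This proves convergence at almost every point and convergence of $n^{-1/k}\nu(A_n)$. The limit is positive by Proposition 3.2.

Finally, $h_n$ is bounded by a constant w.h.p. Dominated convergence, applied to its truncation at that constant, gives convergence in $L^1(U)$. ∎

**COROLLARY 4.1.** *For the $l^1$-norm on $\mathbb R^d$, $d\ge2$, with $U=(0,1)^d$ and $f=1$,*
$$\frac{\nu(A_n)}{\sqrt n}\to\frac2d\qquad\text{in probability.}$$

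*Proof.* Put $d_i(x)=\min(x_i,1-x_i)$ and $g(s)=\int_0^s(1-r)^{d/2-1}dr$ for $0\le s\le1$. We show that $\max u=g(1)=2/d$.

*Lower bound.* Let $w=g(2\min_id_i)$ on $\bar U$, and $w=0$ elsewhere. It is concave on $\bar U$. Let $p$ test $w$ at $x$. By symmetry, assume $p=p_1e_1+p_2e_2$ with $p_1,p_2>0$, and put $t=\min_id_i(x)>0$.

By (b) and concavity, $w(y)\le w(x)+p\cdot(y-x)$ on $\bar U$. Taking $y=(s,\dots,s)$ with $0<s<t$ gives
$$g(2s)\le g(2t)-(p_1+p_2)(t-s).$$
Hence $p_1+p_2\le2g'(2t)$. Since $F\supset\{(x_1,x_2)\}\times[t,1-t]^{d-2}$,
$$H(p)^2=p_1p_2\le g'(2t)^2=(1-2t)^{d-2}\le\operatorname{vol}F.$$
So $w$ is a subsolution, and $\max u\ge2/d$.

*Upper bound.* Let $s(x)=\min_{i\ne j}(d_i(x)+d_j(x))$. For $\eta>0$ let $g_\eta(s)=g(s)+\eta s$, extended to an increasing $C^1$ function on $\mathbb R$. Suppose that $u-g_\eta\circ s$ has a positive maximum $M$ on $\bar U$, attained at $x$. By symmetry, assume $s:=s(x)=x_1+x_2$ with $x_1,x_2\le1/2$.

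Then $u(y)\le M+g_\eta(y_1+y_2)$ on $\bar U$, with equality at $x$. So $p=g_\eta'(s)(e_1+e_2)$ tests $u$ at $x$.

Every $y\in F$ satisfies $s(y)\ge s$. Therefore $d_i(y)\ge\max(x_1,x_2)\ge s/2$ for $i\ge3$, and
$$\operatorname{vol}F\le(1-s)^{d-2}=g'(s)^2<H(p)^2 .$$
This contradicts (4). Thus $\max u\le2/d+\eta$ for every $\eta>0$. ∎

*Remark 4.1.* Depth increases with the sample. A sample of $n$ independent points lies w.h.p. between two Poisson samples of mean sizes $(1\pm\varepsilon)n$. So the results of this section also hold for independent samples when $\int_Uf=1$.

*Remark 4.2.* Two questions are left open. First, $H$ is not explicit in general; Lemma 2.1 determines it only up to a factor depending on the dimension. Second, some norms have a projection of norm one onto a hyperplane but no fast vector in Setting I. For them Theorem 4.1 shows that the depth grows faster than $n^{1/d}$. The true scale is given above for the $l^1$-norm, and in [7] for the Euclidean norm. It is not determined here for the other norms of this kind, such as the $l^q$-norms with $d\ge3$ and $q\ne1,2,\infty$.
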